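# A Sharp Sample Threshold for Augmentation Overlap in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The augmentation overlap theory explains contrastive learning through augmentations that blur the samples of a class together while keeping different classes apart. We determine how much data this mechanism needs when the augmentation is chosen optimally, but without knowledge of the class centers. First, for spherical classes with random centers, we prove that uniform noise on a cap of random radius gives the exactly optimal trade-off between overlap and label consistency, in every dimension and at every sample size. Next, for $K$ Gaussian classes with within-class correlation $\rho$, we prove that the guarantee implied by a near-optimal InfoNCE loss jumps at $N=K^{1/\rho}$ unlabeled samples. Below this threshold, every augmentation admits near-minimizers with vanishing test accuracy. Above it, in high dimension, plain Gaussian noise makes the contrastive risk an asymptotic upper bound on the downstream risk of every encoder, with no alignment assumption. At unit temperature, the best guaranteed downstream risk jumps from that of the raw inputs to the smallest value possible.

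## 1. Introduction

Contrastive learning trains an encoder to match two augmented views of the same sample. It uses no labels, yet its features often separate classes. Arora et al. (2019) explained this by assuming that the two views are independent given the label. Zhang, Wang and Wang (2025), extending Wang et al. (2022), replaced that assumption by augmentation overlap. Suppose that augmentations preserve labels, that shared views connect the samples of each class, and that the encoder aligns positive pairs. They show that the contrastive risk then controls the downstream risk.

The first two requirements pull in opposite directions. Zhang et al. study this tension for uniform noise applied to samples around class centers on a sphere. They argue that, in high dimension, simple noise strong enough to create overlap will change labels, so more elaborate augmentations are needed. This suggests a question about the reach of the theory:

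> *Over all augmentations fixed before the data are seen, how much overlap can be bought for a given labeling error? How many samples are needed before overlap guarantees good downstream performance?*

Existing negative results do not answer this. They concern particular augmentations, such as those with disjoint supports (Saunshi et al., 2022), and leave open whether a better augmentation would succeed. We prove lower bounds for all augmentations at once and match them with explicit ones. The paper proceeds as follows.

- Section 2 reviews related work, and Section 3 gives the setup.
- In Section 4, we show that uniform noise on caps is **exactly optimal** in the spherical model. Full overlap and label consistency become compatible when $\rho(1-N^{-2/d})$ exceeds $1-K^{-2/d}$, where $d$ is the input dimension. In high dimension this happens at $N=K^{1/\rho}$.
- In Section 5, we show that $N=K^{1/\rho}$ is also a **sharp threshold for InfoNCE** in the Gaussian model. The best guaranteed risk at unit temperature jumps from $-\rho$ to $-1$. The best guaranteed accuracy at low temperature jumps from $0$ to $1$.

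All proofs are in Appendix A.

***Remark.*** Like the bounds of Zhang et al., our results place no restriction on the encoder and measure downstream risk on single augmented views. We take those views from fresh samples. The lower bounds do not cover restricted architectures, averaging over many test views, or augmentations built from knowledge of the centers.

## 2. Related Work

***1) View of Downstream Guarantees.*** Besides the works above, HaoChen et al. (2021) bound the downstream error through the spectrum of an augmentation graph, and Parulekar et al. (2023) use restrictions on the encoder class. Recent work studies calibration (Li et al., 2026) and the number of negatives (Whiteley, 2026). These analyses take the distribution of positive pairs as given. Tian et al. (2020) characterize optimal views when the downstream task is known.

***2) View of Lower Bounds.*** The closest earlier work is Saunshi et al. (2022). They construct poor minimizers when augmentations are disjoint, and they measure approximate disjointness by the error of identifying a sample from its view. We use a within-class version of that measure, and our lower bounds need no disjointness. Zaliaduonis et al. (2026) study failures of latent recovery under restricted positive sampling. Alon et al. (2024) determine how many comparisons are needed to learn distances on a fixed point set, which is a different resource.

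***Sources of the Techniques.*** The boundary in Theorem 4.3 has the form of the Gaussian information bottleneck curve (Chechik et al., 2005), and related rate trade-offs arise in pattern recognition (Westover and O'Sullivan, 2008). Hypercontractivity has been used for such converses since Ahlswede and Gács (1976). Extremality of caps is used in locality-sensitive hashing (Andoni et al., 2015). Our upper bound uses the truncation argument of soft covering (Han and Verdú, 1993). The inequalities we import are stated in Appendix A.1.

## 3. Problem Setup

Fix $\rho\in(0,1)$ and $d\ge2$. The class centers $c_1,\dots,c_K$ are independent with law $\gamma$. The training set contains $n$ independent anchors $z_{k1},\dots,z_{kn}$ from each class, so its size is $N=nK$. We use two models.

- **Spherical model.** Here $\gamma$ is uniform on $\mathbb S^{d-1}$. Write $C(v,t)=\{z:v^\top z\ge t\}$ for a cap. Class $k$ is uniform on $C(c_k,\sqrt\rho)$. This is the setting of Zhang et al. (2025, Section 6.1), with random centers.
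- **Gaussian model.** Here $\gamma=\mathcal N(0,I_d)$, and class $k$ has law $\mathcal N(\sqrt\rho\,c_k,(1-\rho)I_d)$.

In both models an anchor has marginal law $\gamma$. In high dimension, the cosine between two anchors is close to $\rho$ within a class and close to $0$ across classes.

***Augmentations.*** An augmentation $W$ is any Markov kernel that sends an anchor $z$ to a law $W_z$ on a standard Borel space of views. It may depend on $d,K,n,\rho$, but not on the centers or the training set. Cropping, masking, additive noise and their compositions are examples.

Let $P_k$ be the law of a view of a fresh anchor from class $k$, and let $\hat P_k=\frac1n\sum_iW_{z_{ki}}$. Their averages over $k$ are $P$ and $\hat P$.

***Contrastive Pretraining.*** An encoder is a measurable map $f$ from views to $\mathbb S^{m-1}$. Let $x,x^+$ be independent views of one uniformly chosen training anchor, and let $x_1^-,\dots,x_M^-$ be independent draws from $\hat P$. At inverse temperature $\beta>0$, the InfoNCE risk is

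$$\bar{\mathcal L}_{\rm contr}(f)=-\beta\,\mathbb E f(x)^\top f(x^+)+\mathbb E\log\frac1M\sum_{i=1}^Me^{\beta f(x)^\top f(x_i^-)}.$$

***Evaluation on Downstream Tasks.*** A test pair has a uniform label $y$ and a view $x\sim P_y$. With $\mu_k=\int f\,dP_k$, the risk of the mean classifier is

$$\bar{\mathcal L}_{\rm mCE}(f)=-\beta\,\mathbb E f(x)^\top\mu_y+\mathbb E\log\frac1K\sum_{k=1}^Ke^{\beta f(x)^\top\mu_k}.$$

At $\beta=1$ these are the scale-adjusted objectives of Zhang et al. A constant encoder has risk $0$. With $\bar\mu=\frac1K\sum_k\mu_k$, Jensen's inequality gives

$$\bar{\mathcal L}_{\rm mCE}(f)\ge-\frac\beta K\sum_k\|\mu_k-\bar\mu\|^2\ge-\beta.\tag{1}$$

Limits are taken as $K\to\infty$ with $\rho$ fixed. "With high probability" refers to the centers and the training set.

## 4. The Optimal Augmentation Strategy for Augmentation Overlap

This section concerns the spherical model.

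### 4.1 Measuring the Degree of Overlap

An edge of the augmentation graph records only that two anchors *can* produce the same view. Such edges are cheap. Suppose $d/\log N\to\infty$, and use uniform noise on a cap with a fixed angular radius strictly between $\frac12\arccos\rho$ and $\pi/4$. The pairwise cosines concentrate, so with high probability every class is a complete graph and no edge joins two classes. This holds even for $n=2$, although shared views are then almost never drawn. We therefore measure overlap by probability.

**Definition 4.1.** For probability measures $\lambda_1,\dots,\lambda_j$, let

$$\operatorname{err}(\lambda_1,\dots,\lambda_j)=1-\frac1j\int\max_i d\lambda_i$$

be the least error in identifying a uniformly chosen index from one sample. The *overlap* and the *labeling error* of $W$ are

$$\eta(W)=\mathbb E\operatorname{err}(W_{z_{11}},\dots,W_{z_{1n}}),\qquad \alpha(W)=\mathbb E\operatorname{err}(P_1,\dots,P_K).$$

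Disjoint augmentations have $\eta=0$. Conditional independence on the training set gives the maximum, $\eta=1-1/n$. The quantity $\alpha$ is the least probability that a labeling of views disagrees with the label of the anchor. A good augmentation has $\eta$ near $1$ and $\alpha$ near $0$.

### 4.2 The Exact Trade-off

For a law $\pi$ on $[-1,1]$, define *cap noise* $W^\pi$ as follows: draw $t\sim\pi$, draw $v$ uniformly from $C(z,t)$, and output $(v,t)$. When $t=1$, set $v=z$. Write $\eta(t)$ and $\alpha(t)$ for the values at a fixed $t$.

**Theorem 4.2 (Optimality of Cap Noise).** *For every augmentation $W$ on $\mathbb S^{d-1}$ there is a law $\pi$ such that, simultaneously for all $K$, $n$ and $\rho$,*

$$\eta(W)\le\eta(W^\pi)=\int\eta(t)\,d\pi(t),\qquad \alpha(W)\ge\alpha(W^\pi)=\int\alpha(t)\,d\pi(t).$$

The theorem has no error term. When nothing is known about the centers, the search over all augmentations reduces to the choice of a noise radius. This lets us locate the sample size at which overlap and label consistency become compatible.

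**Theorem 4.3 (Threshold for Label-Consistent Overlap).** *Suppose $\log N=O(d)$, and put*

$$\Lambda=\frac{\rho\,(1-N^{-2/d})}{1-K^{-2/d}}.$$

*(a) If $\limsup\Lambda<1$, then $\alpha(W)\ge\eta(W)-o(1)$, uniformly over all augmentations.*

*(b) If $\liminf\Lambda>1$, then cap noise with a single radius achieves $\eta\to1$ and $\alpha\to0$.*

In case (a), each unit of overlap costs a unit of labeling error, just as it does if we occasionally erase the whole sample.

When $d\gg\log N$, we have $\Lambda\sim\rho\log N/\log K$, so the threshold is $N=K^{1/\rho}$ and does not grow with the dimension. The noise must indeed be large in high dimension. Above the threshold, however, it still preserves the label, and below the threshold no more elaborate design can help.

## 5. From Augmentation Overlap to Downstream Guarantees

We now turn to the Gaussian model and ask what a small InfoNCE risk can guarantee.

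**Theorem 5.1 (Limits of Every Augmentation).** *Let $N\le K^\theta$ for a fixed $\theta\in[1,1/\rho)$, and put $\delta=\exp(-(\log K)^{1/4})$. Let $d,m,M,\beta$ and $W$ be arbitrary. With high probability, for every encoder $f$ there is an encoder $g$ such that*

$$\bar{\mathcal L}_{\rm contr}(g)\le\bar{\mathcal L}_{\rm contr}(f)+6\beta\delta,\qquad \bar{\mathcal L}_{\rm mCE}(g)\ge-\beta(\rho+o(1)),$$

*and every classifier built on $g$ has test accuracy $o(1)$. The error terms depend only on $K,\rho,\theta$.*

*If $W$ adds noise that is uniform on a set of finite positive volume, then $g$ can be chosen to equal $f$ on every view of every training anchor.*

The last case includes the uniform noise of Zhang et al. There, $g$ inherits from $f$ any alignment on the training set, and it is an exact minimizer whenever $f$ is.

The proof sorts test views by how much evidence they carry about their class. Weak views cannot be classified. Strong views are, by hypercontractivity, so specific to their own anchor that the training set almost never produces them. An augmentation might try to place all its views at the boundary between the two cases. The anti-concentration theorem of Eldan and Lee (2018) rules this out.

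The exponent $1/\rho$ cannot be increased.

**Theorem 5.2 (Guarantees with Gaussian Noise).** *Let $N\ge K^\theta$ for a fixed $\theta>1/\rho$. Suppose $d/\log^2K\to\infty$, $M/(K\log K)\to\infty$ and $\beta\le2\log K$. Take $W_z=\mathcal N(z,\sigma^2I_d)$ with $\sigma^2=d/(2\theta\log K)$. With high probability, uniformly over all encoders $f$,*

$$\bar{\mathcal L}_{\rm mCE}(f)\le\bar{\mathcal L}_{\rm contr}(f)+o(1),$$

*and*

$$\inf_f\bar{\mathcal L}_{\rm contr}(f)\le\log\Big(\frac1K+e^{\beta^2/(2m)-\beta}\Big)+o(1).$$

Zhang et al. obtain an upper bound with vanishing error term under conditional independence or perfect alignment. Theorem 5.2 assumes neither, and it holds on fresh samples.

To state the resulting transition, call $f$ a *near-minimizer* if its contrastive risk is within $1/\log K$ of the infimum. Say that a risk or an accuracy is *guaranteed* if, for some sequence of augmentations, with high probability all near-minimizers do at least that well up to $o(1)$.

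**Corollary 5.3 (The Best Possible Guarantee).** *Let $\log N/\log K\to\theta$, let $d$ and $M$ be as in Theorem 5.2, and let $m\ge4\log K$. The best guaranteed values are as follows.*

| | $\theta<1/\rho$ | $\theta>1/\rho$ |
|---|---|---|
| Risk $\bar{\mathcal L}_{\rm mCE}$ at $\beta=1$ | $-\rho$ | $-1$ |
| Accuracy of the mean classifier at $\beta=2\log K$ | $0$ | $1$ |

***Discussion.*** The value $-\rho$ is the limiting risk of the raw normalized input $z/\|z\|$, with no augmentation and no training. The value $-1$ is optimal by (1). So below the threshold a near-optimal loss certifies no gain over the raw input, and above it the loss certifies the largest possible gain.

The classification problem itself is easy. When $d\gg\log N$, thresholding cosines at $\rho/2$ recovers the classes from two samples per class. The $K^{1/\rho}$ samples are the price of relying on the augmentation and the loss alone.

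## 6. Conclusion

We optimized the augmentation overlap mechanism over all augmentations chosen without knowledge of the class centers. Cap noise gives the exact optimal trade-off between overlap and label consistency, and in high dimension the guarantees available from InfoNCE jump at $K^{1/\rho}$ samples. In these models, an explanation of success with fewer samples must use something further, such as the architecture, the training algorithm, test-time averaging, or prior knowledge built into the augmentation. We have not resolved the critical case $\theta=1/\rho$, or the InfoNCE threshold when $d=O(\log^2K)$, where Theorem 5.1 still gives a lower bound.

## Appendix A. Proofs

### A.1 Notation and Cited Results

In both models, the class with center $c$ has a density $\kappa(c,z)$ with respect to $\gamma$, and $\kappa$ is symmetric. Put $T\psi(c)=\int\kappa(c,z)\psi(z)\,\gamma(dz)$.

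Let $Q=\int W_z\,\gamma(dz)$, and let $\nu_x$ be the conditional law of $z\sim\gamma$ given its view $x$. The law $P_c$ of a view from the class with center $c$ has $Q$-density

$$r_x(c)=\int\kappa(c,z)\,\nu_x(dz),\qquad\text{and}\qquad\int r_x\,d\gamma=1.$$

Write the Lebesgue decomposition $W_z(dx)=\phi_x(z)Q(dx)+W_z^\perp(dx)$, with $\phi$ jointly measurable. Comparing joint laws gives $\phi_x\gamma\le\nu_x$ for $Q$-almost every $x$. Hence

$$\int\phi_x\,d\gamma\le1,\qquad T\phi_x\le r_x.\tag{2}$$

We use the following results.

**(F1) Rearrangement** (Kindler, O'Donnell and Witmer, 2015, Theorem 4.1, following Baernstein and Taylor, 1976). On the sphere, let $T$ have a bounded kernel that is nondecreasing in $c^\top z$. If $A^*$ is a cap with $\gamma(A^*)=\gamma(A)$ and $\Psi$ is convex and Lipschitz, then $\int\Psi(T1_A)\,d\gamma\le\int\Psi(T1_{A^*})\,d\gamma$.

**(F2) Cap measure** (Brieden et al., 2001). Put $a(t)=\gamma(C(v,t))$. For $\sqrt{2/d}<t<1$,

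$$\frac{(1-t^2)^{(d-1)/2}}{6t\sqrt d}\le a(t)\le\frac{(1-t^2)^{(d-1)/2}}{2t\sqrt d}.$$

**(F3) Hypercontractivity** (Nelson, 1973). In the Gaussian model, $\|T\psi\|_{L^{1+w}(\gamma)}\le\|\psi\|_{L^{1+\rho w}(\gamma)}$ for every $w>0$.

**(F4) Anti-concentration** (Eldan and Lee, 2018). Let $U$ be an Ornstein–Uhlenbeck operator with correlation in $(0,1)$, and let $\psi$ be a probability density with respect to $\mathcal N(0,I_d)$. For $t\ge e^3$,

$$\gamma(U\psi>t)\le\frac Ct\sqrt{\frac{\log\log t}{\log t}},$$

where $C$ depends only on the correlation. This applies to $r_x$, because $T=U^2$ for the operator $U$ with correlation $\rho^{1/4}$, and the first application of $U$ turns $\nu_x$ into a density.

**(F5) Covariance estimation** (Rudelson and Vershynin, 2007, Theorem 3.1). Take $j$ independent copies of a vector $e$ with $\|e\|^2\le B$ and $\|\mathbb E\,e\otimes e\|\le1$. Their empirical second moment differs from $\mathbb E\,e\otimes e$ by at most $C\sqrt{B\log j/j}$ in expected operator norm, provided this bound is below $1$. The constant is absolute, so the result extends to separable Hilbert spaces by projection.

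We apply (F5) in an $L^2$ space to the centered vectors $\tilde e=e-\mathbb Ee$, and sum over coordinates. This gives one random variable $D\ge0$, with $\mathbb ED=O(\sqrt{B\log j/j})$, such that every vector-valued $\psi$ satisfies

$$\frac1j\sum_{i=1}^j\|\langle\tilde e_i,\psi\rangle\|^2\le\mathbb E_e\|\langle\tilde e,\psi\rangle\|^2+D\|\psi\|_{L^2}^2.\tag{3}$$

### A.2 Proof of Theorem 4.2

Let $A_{x,s}=\{z:\phi_x(z)>s\}$ for $s>0$. Choose $t(x,s)$ with $a(t(x,s))=\gamma(A_{x,s})$. Put $\nu_x^\perp=\nu_x-\phi_x\gamma$.

Define $\pi$ as the image of the measure $\gamma(A_{x,s})\,ds\,Q(dx)$ under $t(x,s)$, together with an atom at $1$ of mass $\pi_0=\int\nu_x^\perp(\mathbb S^{d-1})\,Q(dx)$. The total mass is one, and $\pi$ does not depend on $K,n,\rho$. Cap noise reveals $t$, which is independent of the anchor. This gives the two equalities in the theorem.

*Overlap.* Write $z_1,\dots,z_n$ for the anchors of a class with center $c$. The measure $W_{z_i}^\perp$ is carried by a $Q$-null set. Since $P_c\ll Q$, that set is almost surely $W_{z_j}$-null for each $j\ne i$. Thus the singular parts contribute no identification error, and

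$$n\operatorname{err}(W_{z_1},\dots,W_{z_n})=\int\Big(\sum_i\phi_x(z_i)-\max_i\phi_x(z_i)\Big)dQ=\iint\big(\#\{i:z_i\in A_{x,s}\}-1\big)_+\,ds\,dQ.$$

Given $c$, the count is binomial with success probability $T1_{A_{x,s}}(c)$. Therefore

$$\eta(W)=\iint\mathbb E_c\Psi_n\big(T1_{A_{x,s}}(c)\big)\,ds\,dQ,\qquad\Psi_n(p)=p-\frac{1-(1-p)^n}{n}.$$

For cap noise with a fixed $t<1$, the same formula reads

$$a(t)\,\eta(t)=\mathbb E_c\Psi_n\big(T1_{C(v,t)}(c)\big).\tag{4}$$

The function $\Psi_n$ is convex on $[0,1]$, and $\eta(1)=0$. Applying (F1) to each $A_{x,s}$ gives $\eta(W)\le\int\eta(t)\,d\pi(t)$.

*Labeling error.* We have $1-\alpha(W)=\frac1K\int\mathbb E\max_kr_x(c_k)\,dQ$, where

$$r_x(c)=\int T1_{A_{x,s}}(c)\,ds+\int\kappa(c,z)\,\nu_x^\perp(dz).$$

By rotation invariance, $\frac1K\mathbb E\max_k\kappa(c_k,z)=1-\alpha(1)$ for every $z$. Moving the maximum inside the integrals gives

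$$1-\alpha(W)\le\iint\frac1K\mathbb E\max_kT1_{A_{x,s}}(c_k)\,ds\,dQ+\pi_0(1-\alpha(1)).$$

The centers are independent and the maximum is convex in each argument. So (F1), applied to one center at a time, lets us replace $A_{x,s}$ by a cap of the same measure. For a cap $C(v,t)$, the integrand equals $a(t)(1-\alpha(t))$. Hence $1-\alpha(W)\le\int(1-\alpha(t))\,d\pi(t)$. ∎

### A.3 Proof of Theorem 4.3

Put $h(L)=1-L^{-2/d}$. For $L\in\{K,N\}$, we have $dh(L)\to\infty$ and $dh(L)\le2\log L$, and $h(L)$ stays bounded away from $1$. The function $u\mapsto-\frac d2\log(1-u)$ is convex, vanishes at $0$, and equals $\log L$ at $h(L)$. So (F2) gives, for fixed $\epsilon>0$ and $t\ge0$,

$$t^2\ge(1+\epsilon)h(L)\ \Rightarrow\ La(t)\to0,\qquad t^2\le(1-\epsilon)h(L)\ \Rightarrow\ La(t)\to\infty.\tag{5}$$

Fix $t<1$. Draw $z$ from the class with center $c$, draw $v$ uniformly from $C(z,t)$, and put $H=v^\top c$. The component of $v$ orthogonal to $z$ has a uniform direction, so

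$$H=(z^\top c)(v^\top z)+O_{\mathbb P}(d^{-1/2}).\tag{6}$$

By (F2), $z^\top c\to\sqrt\rho$ in probability. Likewise $v^\top z/t\to1$ in probability whenever $t\sqrt d\to\infty$. Also, $v^\top z$ is stochastically increasing in $t$.

The likelihood ratio $R=T1_{C(v,t)}(c)/a(t)$ is a nondecreasing function of $H$, since two caps intersect more as their centers approach. It integrates to one under $\gamma$, so $R\le1/a(H)$. Monotonicity also shows that choosing the nearest center is an optimal classifier. Together with (4), this gives

$$1-\alpha(t)=\mathbb E(1-a(H))^{K-1},\qquad\eta(t)=\mathbb E\frac{\Psi_n(p)}p\quad\text{with }p=a(t)R.$$

Note that $1-\frac1{np}\le\Psi_n(p)/p\le\min(1,np)$ and $\Psi_n\ge0$.

*(b)* Choose a small fixed $\epsilon$ and $t>0$ with $t^2=(1+\epsilon)h(K)/\rho\le(1-\epsilon)h(N)$. Let $t_1=\sqrt{(1+\epsilon/2)h(K)}$. By (6), $\mathbb P(H<t_1)\to0$. By (5), $Ka(t_1)\to0$. Hence $\alpha(t)\to0$.

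A change of measure gives $\mathbb P(R\le K)\le\mathbb P(H<t_1)+Ka(t_1)\to0$. When $R>K$, we have $np\ge Na(t)\to\infty$. Hence $\eta(t)\to1$.

*(a)* Choose fixed $\epsilon>0$ and $b\in(\sqrt\rho,1)$ such that $t_*=\sqrt{(1+\epsilon)h(N)}$ satisfies $t_*<1$ and $b^2t_*^2\le(1-\epsilon)h(K)$. By (5), $Na(t_*)\to0$ and $Ka(bt_*)\to\infty$. For any sequence of values $t<1$, (6) gives $H\le b\max(t,t_*)$ with probability tending to one.

If $t\le t_*$, it follows that $\alpha(t)\to1$. If $t>t_*$, use (F2) and the fact that $(1-t^2)/(1-b^2t^2)$ decreases in $t$. On the event $H\le bt$, they give

$$np\le\frac{n\,a(t)}{a(bt)}\le\frac{9Na(t_*)}{Ka(bt_*)}\to0,$$

so $\eta(t)\to0$. Since $\eta(1)=0$, we conclude that $\sup_t(\eta(t)-\alpha(t))\le o(1)$. Theorem 4.2 extends this to every $W$. ∎

### A.4 Proof of Theorem 5.1

**Step 1: Informative test views are rare in training.** Put

$$p(x)=\frac1K\sum_kr_x(c_k),\qquad\hat p(x)=\frac1N\sum_{k,i}\phi_x(z_{ki}).$$

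Let $S$ be the set $\{\hat p\le\delta p\}$, minus a $Q$-null set that carries the singular part of $\hat P$. Then $\hat P(S)\le\delta$, and the removed set is $P$-null. Define

$$E_k=\{x:r_x(c_k)\le\delta K\},\qquad\xi=\frac1K\sum_kP_k\big((S\cup E_k)^c\big).$$

We claim that $\mathbb E\xi\to0$.

Draw a test pair $(x,y)$ along with the data, condition on $y$, and let $R=r_x(c_y)$. Then $\mathbb E\xi=\mathbb P(x\notin S,\ R>\delta K)$. The pair $(x,c_y)$ has law $r_x(c)\,Q(dx)\gamma(dc)$. Given this pair, the training anchors of class $y$ have density $\kappa(c_y,\cdot)$, and every other training anchor has law $\gamma$.

*Intermediate values of $R$.* By (F4), $\mathbb P(t<R\le2t)\le2C\sqrt{\log\log t/\log t}$. The range $(\delta K,\delta^{-2}K]$ is covered by $O((\log K)^{1/4})$ such intervals, each with $t\ge\sqrt K$. Its probability therefore tends to zero.

*Large values of $R$.* Fix $s\in(\theta,1/\rho)$. Suppose $R>\delta^{-2}K$ and $x\notin S$. Then almost surely $\hat p(x)>\delta R/K$, so one of the following events occurs:

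1. The other classes contribute more than $1/(2\delta)$ to $\hat p(x)$.
2. Some anchor of class $y$ has $\phi_x(z_{yi})>R^s$.
3. We have $\frac1n\sum_i\min(\phi_x(z_{yi}),R^s)>\delta R/2$.

By (2) and Markov's inequality, the first event has probability at most $2\delta$. On $\{R\ge K\}$, the second has conditional probability at most $nR^{1-s}\le K^{\theta-s}$. The third, intersected with $\{R\ge K\}$, has probability at most $2\mathcal I/\delta$, where

$$\mathcal I=\int Q(dx)\int_{\{r_x\ge K\}}T\big[\min(\phi_x,r_x(c)^s)\big](c)\,\gamma(dc).$$

Here the factor $1/R$ from Markov's inequality has canceled the density of $(x,c_y)$.

Split the inner integral over the sets $B_t=\{t\le r_x<2t\}$ for $t=K,2K,4K,\dots$. We have $\gamma(B_t)\le1/t$. By (2), the function $\psi=\min(\phi_x,(2t)^s)$ satisfies $\int\psi^{1+\rho w}d\gamma\le(2t)^{s\rho w}$. Hölder's inequality and (F3) give

$$\int_{B_t}T\psi\,d\gamma\le t^{-w/(1+w)}\,(2t)^{s\rho w/(1+\rho w)}.$$

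Since $s\rho<1$, the exponent of $t$ is negative for a small fixed $w>0$. Summing over $t$ gives $\mathcal I\le K^{-\Omega(1)}$. As $1/\delta=K^{o(1)}$, the claim follows.

**Step 2: The encoder can be made constant on $S$.** Let $g$ equal $f$ outside $S$ and a unit vector $u$ on $S$. If $\hat P(S)=0$, any $u$ leaves the loss unchanged. Otherwise take $u=f(x')$ with $x'\sim\hat P(\cdot\mid S)$.

The positive term of the loss increases by at most $4\beta\delta$. The part of the negative term with $x\in S$ increases by at most $2\beta\delta$.

For $x\notin S$, condition on $x$, on which negatives fall in $S$, and on the other negatives. Suppose $j\ge1$ negatives fall in $S$. Under $f$, the sum in the logarithm has the form $A+Y_1+\dots+Y_j$, with the $Y_i$ independent and identically distributed. Under $g$, it has the law of $A+jY_1$. By concavity,

$$\log\Big(A+\sum_iY_i\Big)\ge\frac1j\sum_i\log(A+jY_i),$$

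so this part does not increase on average over $u$. Hence some $u$ increases the loss by at most $6\beta\delta$.

**Step 3: Accuracy.** Let $\hat y$ be any classifier built on $g$. It is constant on $S$, so $S$ contributes at most $1/K$ to its accuracy. The sets $E_k$ contribute

$$\frac1K\sum_kP_k(E_k\cap\{\hat y=k\})\le\delta\sum_kQ(\hat y=k)=\delta.$$

The accuracy is therefore at most $1/K+\delta+\xi$.

**Step 4: Downstream risk.** Choose a smooth function $\chi$ with values in $[0,1]$ such that $\chi(r)=1$ for $r\le\delta K$, $\chi(r)=0$ for $r\ge\sqrt\delta K$, and $|r\chi'(r)|\le\epsilon:=4/\log(1/\delta)$. For any fixed encoder $g$ and unit vector $u$, define

$$\tilde\mu(c)=\mathbb E_{x\sim P_c}\,\tilde g,\qquad\tilde g=u+\chi(r_x(c))\,(g(x)-u).$$

Note that $\|\tilde g\|\le1$. We first bound $V=\mathbb E\|\tilde\mu(c)-\mathbb E\tilde\mu\|^2$ for $c\sim\gamma$.

The score of the view is

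$$\zeta=\nabla_c\log r_x(c)=\frac{\sqrt\rho}{1-\rho}\,\mathbb E[z-\sqrt\rho\,c\mid x,c].$$

Under $P_c$ it has mean zero and covariance at most $\frac\rho{1-\rho}I_d$. In particular, $\int\|\nabla r_x(c)\|\,Q(dx)$ is bounded in $c$. So $\tilde\mu$ is Lipschitz, with weak derivative

$$\nabla\tilde\mu(c)=\mathbb E_{P_c}\big[(\chi+r\chi')(g-u)\,\zeta^\top\big]=\mathbb E_{P_c}\big[\big(\tilde g-\tilde\mu(c)+r\chi'\cdot(g-u)\big)\zeta^\top\big],$$

where $r=r_x(c)$. Cauchy–Schwarz in each row gives, for $\epsilon\le1$,

$$\|\nabla\tilde\mu\|_F^2\le\frac\rho{1-\rho}\Big(\sqrt{1-\|\tilde\mu\|^2}+2\epsilon\Big)^2\le\frac\rho{1-\rho}\big(1-\|\tilde\mu\|^2+8\epsilon\big).$$

The Gaussian Poincaré inequality now yields $V\le\frac\rho{1-\rho}(1-V+8\epsilon)$. Thus $V\le\rho(1+8\epsilon)$.

Next, write $\tilde\mu(c)=u+\langle e_c,g-u\rangle$ in $L^2(Q)$, where $e_c(x)=r_x(c)\chi(r_x(c))$. We have $\|e_c\|^2\le\sqrt\delta K$, and Jensen's inequality gives $\mathbb E_c\langle e_c,\psi\rangle^2\le\int\psi^2dQ$. By (3), simultaneously for all $g$ and $u$,

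$$\frac1K\sum_k\|\tilde\mu(c_k)-\mathbb E\tilde\mu\|^2\le\rho(1+8\epsilon)+4D,\qquad\mathbb ED=O\big(\delta^{1/4}\sqrt{\log K}\big)\to0.$$

For the encoder of Step 2, $\tilde g=g$ on $S\cup E_k$ when $c=c_k$. Hence $\|\mu_k-\tilde\mu(c_k)\|\le2P_k((S\cup E_k)^c)$, and

$$\Big(\frac1K\sum_k\|\mu_k-\bar\mu\|^2\Big)^{1/2}\le\sqrt{\rho(1+8\epsilon)+4D}+2\sqrt\xi.$$

By Markov's inequality, $\xi$ and $D$ are $o(1)$ with high probability. The risk bound follows from (1).

**Step 5: Uniform noise.** In this case $T\phi_x=r_x$, and $\phi_x$ takes only the value $0$ and one positive value $b_x$. Redefine $S=\{\hat p=0\}$, the set of views that no training anchor can produce.

If $b_x\le R^s$, the truncation in $\mathcal I$ has no effect. Hence $\mathbb P(R\ge K,\ b_x\le R^s)\le\mathcal I$.

If instead $R\ge K$, $b_x>R^s$ and $x\notin S$, then some training anchor has $\phi_x>R^s$. By (2), this has probability at most $nK^{1-s}+NK^{-s}\le2K^{\theta-s}$.

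Thus $\mathbb E\xi\to0$ again, and Steps 2–4 apply unchanged. ∎

### A.5 Proof of Theorem 5.2

**Step 1: Likelihood ratios.** Consider $d$ independent Gaussian pairs, each with squared correlation $\omega$. Under the joint law, the log-likelihood ratio against the product law is distributed as

$$\iota=I+\frac{\sqrt\omega}2\sum_{j=1}^d(G_j^2-G_j'^2),\qquad I=-\frac d2\log(1-\omega),$$

with independent standard normal $G_j,G_j'$. For $|t|\le1$, we get $\mathbb Ee^{t(\iota-I)}=(1-t^2\omega)^{-d/2}\le e^{t^2I}$. Hence $\mathbb P(|\iota-I|\ge\epsilon I)\le2e^{-\epsilon^2I/4}$ for $0<\epsilon\le2$.

We apply this twice.

- For the pair $(c,x)$, the squared correlation is $\rho/(1+\sigma^2)$, and $I\sim\theta\rho\log K$.
- For the pair $(z,x)$ given $c$, it is $\omega_2=(1-\rho)/(1-\rho+\sigma^2)$, and $I\sim\theta(1-\rho)\log K$.

Since $\theta\rho>1$, we can fix $\ell_1\in(1,\theta\rho)$ and $\ell_2\in(\theta(1-\rho),\theta-1)$. Then

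$$\mathbb P\big(r_x(c)\le K^{\ell_1}\big)\le K^{-\Omega(1)},\qquad\mathbb P\Big(\frac{dW_z}{dP_c}(x)>K^{\ell_2}\Bigm|c\Big)\le K^{-\Omega(1)}.\tag{7}$$

The second probability does not depend on $c$.

**Step 2: Anchors of one class look alike to every encoder.** Fix class $k$ and condition on $c_k$. In $L^2(P_k)$, let $e_z$ equal $dW_z/dP_k$ where this density is at most $K^{\ell_2}$, and zero elsewhere. The discarded mass $\tau_z=1-\int e_z\,dP_k$ has $\mathbb E\tau_z\le K^{-\Omega(1)}$ by (7). Also $\|e_z\|^2\le K^{\ell_2}$ and $\mathbb E\langle e_z,\psi\rangle^2\le\|\psi\|^2$.

Put $\bar f(z)=\int f\,dW_z$. The Hermite expansion gives $\mathbb E\|\bar f(z)-\mu_k\|^2\le\omega_2$. Moreover, $\bar f(z)-\mu_k$ differs from $\langle\tilde e_z,f\rangle$ by at most $\tau_z+\mathbb E\tau_z$. Apply (3), and use $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$ once on each side. Since $n\ge K^{\theta-1}$, we obtain

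$$\frac1n\sum_i\|\bar f(z_{ki})-\mu_k\|^2\le4\omega_2+Z_k\quad\text{for all }f,\tag{8}$$

where $Z_k\ge0$ does not depend on $f$ and $\mathbb EZ_k\le K^{-\Omega(1)}$.

The same truncation controls $\Delta_k=\|\hat P_k-P_k\|_1$:

$$\mathbb E[\Delta_k\mid c_k]\le2\mathbb E\tau_z+\sqrt{K^{\ell_2}/n}\le K^{-\Omega(1)}.$$

Changing one anchor changes $\Delta_k$ by at most $2/n$. By McDiarmid's inequality, it exceeds its conditional mean by $n^{-1/4}$ with probability at most $e^{-\sqrt n/2}$. A union bound gives $\Delta:=\max_k\Delta_k\le K^{-\Omega(1)}$ with high probability.

**Step 3: The upper bound.** Let $\hat\mu_k=\int f\,d\hat P_k$, and let $\hat{\mathcal L}(f)$ be the downstream risk computed with $\hat P_k$ in place of $P_k$. Replacing first the means and then the laws shows that $|\hat{\mathcal L}(f)-\bar{\mathcal L}_{\rm mCE}(f)|\le4\beta\Delta$.

For the positive term, (8) gives

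$$\mathbb Ef(x)^\top f(x^+)=\frac1N\sum_{k,i}\|\bar f(z_{ki})\|^2\le\frac1K\sum_k\|\hat\mu_k\|^2+4\omega_2+\frac1K\sum_kZ_k.$$

For the negative term, let $M_k$ be the number of negatives drawn from class $k$. As in Zhang et al. (2025, Section 4), conditioning on these labels and applying Jensen's inequality bounds the term from below by

$$\mathbb E\log\sum_k\frac{M_k}Me^{\beta f(x)^\top\hat\mu_k}.$$

Put $t=\sqrt{4K\log K/M}\to0$. By Chernoff's bound, all $M_k/M$ are at least $(1-t)/K$, except with probability at most $1/K$. Combining the estimates,

$$\bar{\mathcal L}_{\rm mCE}(f)-\bar{\mathcal L}_{\rm contr}(f)\le\beta\Big(4\Delta+4\omega_2+\frac1K\sum_kZ_k+\frac2K\Big)-\log(1-t).$$

This is $o(1)$ with high probability, because $\beta\omega_2\le4\theta\log^2K/d$.

**Step 4: An encoder with small loss.** Let $\hat y(x)=\arg\max_kr_x(c_k)$, and let $\hat\alpha$ be its error on training views. For a wrong class, $r_x(c_k)$ has mean one. So (7) and Markov's inequality give $\mathbb E\hat\alpha\le K^{-\Omega(1)}+K^{1-\ell_1}$.

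Take independent uniform $v_1,\dots,v_K\in\mathbb S^{m-1}$ and set $f=v_{\hat y}$. On average over these vectors, the positive term is at most $-\beta(1-2\hat\alpha)$.

Let $q_k=\hat P(\hat y=k)$ and $A=\mathbb Ee^{\beta v_1^\top v_2}$. Then $1\le A\le\min(e^\beta,e^{\beta^2/(2m)})$. By Jensen's inequality, the average negative term is at most

$$\sum_kq_k\log\big(q_ke^\beta+(1-q_k)A\big).$$

Each logarithm lies in $[0,\beta]$, and $(q_k)$ is within total variation distance $\hat\alpha$ of the uniform law. Replacing the outer weights by $1/K$ and using concavity bounds this sum by $\log(e^\beta/K+A)+\beta\hat\alpha$.

Hence some choice of the vectors has loss at most $\log(1/K+Ae^{-\beta})+3\beta\hat\alpha$. ∎

### A.6 Proof of Corollary 5.3

*The case $\theta>1/\rho$.* Apply Theorem 5.2 with an exponent in $(1/\rho,\theta)$. At $\beta=1$, near-minimizers have risk at most $-1+o(1)$, which is optimal by (1).

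At $\beta=2\log K$, they have risk at most $\log(K^{-1}+K^{-3/2})+o(1)$. Their ordinary cross-entropy $\bar{\mathcal L}_{\rm mCE}+\log K$ is therefore $o(1)$. Each misclassified view costs at least $\log2$, so the accuracy tends to one.

*The case $\theta<1/\rho$.* At both temperatures, $6\beta\delta=o(1/\log K)$. Apply Theorem 5.1, with an exponent in $(\theta,1/\rho)$, to an encoder within $1/(2\log K)$ of the infimum. It shows that no positive accuracy is guaranteed, and that no risk below $-\rho$ is guaranteed at $\beta=1$.

It remains to guarantee $-\rho$ at $\beta=1$. Fix an integer $J\ge4$, put $\lambda=1-J^{-1/2}$, and use the view

$$x=\sqrt\lambda\,(z_1,\dots,z_J)+\sqrt{1-\lambda}\,G,\qquad G\sim\mathcal N(0,I_J).$$

The classes are independent, so the law of large numbers in $L^1$ applies. The law of a training pair converges in total variation, in probability, to that of a standard Gaussian pair with correlation $\lambda$. Likewise, $\frac1K\sum_kP_k\otimes P_k$ converges to the pair with correlation $\rho\lambda$.

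Let $w_j$ be the squared norm of the degree-$j$ Hermite component of $f$, so that $\sum_jw_j=1$. Put $\mathcal U=\mathbb E_{x\sim Q}\log\mathbb E_{x'\sim Q}e^{f(x)^\top f(x')}$, and note that $\mathcal U\ge w_0$. Since $M\to\infty$, we have, uniformly in $f$,

$$\bar{\mathcal L}_{\rm contr}(f)=\mathcal U-\sum_{j\ge0}\lambda^jw_j+o(1)\ge-\lambda+\lambda(1-\lambda)(1-w_1)+(\mathcal U-w_0)-o(1).$$

The encoder $x/\|x\|$ has $w_1=(\mathbb E\|x\|)^2/J\ge1-1/J$ and $\mathcal U\le1/(2J)$. Its loss is at most $-\lambda+3/(2J)+o(1)$. So for large $K$, every near-minimizer satisfies

$$\lambda(1-\lambda)(1-w_1)+(\mathcal U-w_0)\le2/J.$$

It follows that $1-w_1\le4J^{-1/2}$ and $\mathcal U\le5J^{-1/2}$. Jensen's inequality then gives

$$\bar{\mathcal L}_{\rm mCE}(f)\le-\rho\lambda w_1+\mathcal U+o(1)\le-\rho+10J^{-1/2}+o(1).$$

Letting $J\to\infty$ slowly enough completes the proof. ∎

## References

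- R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.
- N. Alon, D. Avdiukhin, D. Elboim, O. Fischer and G. Yaroslavtsev. Optimal sample complexity of contrastive learning. *ICLR*, 2024.
- A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn and L. Schmidt. Practical and optimal LSH for angular distance. *NeurIPS*, 2015.
- S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis and N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.
- A. Baernstein and B. A. Taylor. Spherical rearrangements, subharmonic functions, and ∗-functions in n-space. *Duke Mathematical Journal*, 1976.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- G. Chechik, A. Globerson, N. Tishby and Y. Weiss. Information bottleneck for Gaussian variables. *JMLR*, 2005.
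- R. Eldan and J. R. Lee. Regularization under diffusion and anticoncentration of the information content. *Duke Mathematical Journal*, 2018.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.
- J. Z. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- G. Kindler, R. O'Donnell and D. Witmer. Continuous analogues of the Most Informative Function problem. arXiv:1506.03167, 2015.
- Y. Li, X. Wei, T. Yang and Y. Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026.
- E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 1973.
- A. Parulekar, L. Collins, K. Shanmugam, A. Mokhtari and S. Shakkottai. InfoNCE loss provably learns cluster-preserving representations. *COLT*, 2023.
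- M. Rudelson and R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. *Journal of the ACM*, 2007.
- N. Saunshi, J. Ash, S. Goel, D. Misra, C. Zhang, S. Arora, S. Kakade and A. Krishnamurthy. Understanding contrastive learning requires incorporating inductive biases. *ICML*, 2022.
- Y. Tian, C. Sun, B. Poole, D. Krishnan, C. Schmid and P. Isola. What makes for good views for contrastive learning? *NeurIPS*, 2020.
- Y. Wang, Q. Zhang, Y. Wang, J. Yang and Z. Lin. Chaos is a ladder: A new theoretical understanding of contrastive learning via augmentation overlap. *ICLR*, 2022.
- M. B. Westover and J. A. O'Sullivan. Achievable rates for pattern recognition. *IEEE Transactions on Information Theory*, 2008.
- N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.
- J. Zaliaduonis, P. Putzky, T. Richter and S. Gatidis. The loss is not enough: Sampling conditions and inductive bias in contrastive representation learning. arXiv:2606.04280, 2026.
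- Q. Zhang, Y. Wang and Y. Wang. An augmentation overlap theory of contrastive learning. *JMLR*, 26, 2025. arXiv:2511.03114.
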